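# The Price of Adaptivity in Adversarial Dueling Bandits and Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial dueling bandits in which only some pairs may be compared. Borda scores need not be identifiable, so the learner competes with the best score that the feedback can certify, as proposed by Rustichini. We show that the minimax regret exponent of a fixed finite instance can depend on whether the adversary is oblivious or adaptive. One instance has regret $\Theta(T^{6/11})$ in the first case and $\tilde\Theta(T^{4/7})$ in the second.

We then determine the largest possible gap above $\sqrt T$ over all finite partial monitoring games. Every such game either has regret $\tilde O(\sqrt T)$ or has a finite depth $d$, and then both exponents lie between $\frac{4^d+2}{2\cdot4^d+1}$ and $\frac{2^d}{2^{d+1}-1}$. For each $d$, a single dueling instance attains both ends. Infinitely many oblivious exponents share the adaptive exponent $4/7$. Below $\sqrt T$, the adaptive regret can exceed any prescribed power of the oblivious regret.

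## 1 Introduction

In *dueling bandits* [22], a learner presents two items in each round and learns only which one was preferred. The model suits search, recommendation and other settings where users compare more reliably than they score. Saha, Koren and Mansour [19] let an oblivious adversary choose the preferences. They proved that the optimal regret against the Borda winner is $\tilde\Theta(K^{1/3}T^{2/3})$, and asked what happens under other regret notions, structured preferences and other forms of feedback.

In many systems, only certain pairs can be shown, and items are judged against alternatives that the system never displays. Borda scores then cannot be recovered from the feedback, and regret against the Borda winner may be linear. Rustichini [18] identified the attainable benchmark: the best score one could guarantee knowing the average feedback of every action. When all pairs are allowed, this is the benchmark of [19].

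We ask how much it matters that the adversary is oblivious. For ordinary regret in a finite game, it does not affect the exponent. The rates are $0$, $\sqrt T$, $T^{2/3}$ or $T$ [2], and reacting to the learner gains the adversary at most logarithmic factors [3, 4]. For Rustichini's regret we show that this equivalence fails, and we measure by how much.

**Our contributions.**

- **A separation.** We construct a dueling instance, with users described by rankings, whose minimax regret is $\Theta(T^{6/11})$ against oblivious adversaries and $\tilde\Theta(T^{4/7})$ against adaptive ones. To our knowledge, no such separation was known for ordinary or Rustichini regret in a fixed finite game.

- **The exact price of adaptivity above $\sqrt T$.** For every $\kappa\in(1/2,2/3]$, we find the largest adaptive exponent among all finite games whose oblivious exponent is at most $\kappa$ (Corollary 15). It is $2/3$ at $\kappa=2/3$, $4/7$ on $[6/11,2/3)$, $8/15$ on $[22/43,6/11)$, and so on.

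- **New minimax rates.** We obtain a two-parameter family of oblivious rates, each tight up to constants (Theorems 3 and 14). Among them, the exponents $6/11,\,26/47,\ldots\to5/9$ all belong to instances with adaptive exponent $4/7$.

- **Unbounded gaps below $\sqrt T$.** For each $d$, some instance has oblivious regret $O(T^{2^{-d}})$ and adaptive regret $\Omega(T^{1/(d+1)})$. Nevertheless, in every finite game, subpolynomial oblivious regret implies $O(\log^2T)$ adaptive regret.

The gap has a simple source. Suppose that exploring at rate $\eta$ exposes the learner to a hidden charge, which it can offset by betting on an unknown sign. An oblivious adversary must fix the charges in advance, so a bet that is right with probability $\frac12+\Theta(\eta)$ suffices. This needs only an $\eta^2$ fraction of the samples required to know the sign. An adaptive adversary imposes the charge only when the bet is expected to fall short.

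**Related work.** Adversarial dueling bandits with utility-based preferences appear in [5]. Later work on Borda regret includes changing winners [21] and multi-way comparisons [1]. In these works the scores are identifiable.

For Rustichini's regret, Lugosi, Mannor and Stoltz [14] gave a $\tilde O(T^{4/5})$ bound. Kwon and Perchet [8] obtained $O(T^{2/3})$, which is optimal for the hardest games.

The closest work is Lattimore's [9]. He shows that an information ratio determines the exponent of each finite game, and exhibits a game with exponent $4/7$. His definition charges each round's mixed action its worst loss consistent with that round's feedback distribution. This quantity lies between the two regrets studied here, and our adaptive lower bounds apply to it. His information-ratio exponent is therefore $4/7$ for all the instances in our sequence $6/11,26/47,\ldots$, so it does not determine the regret in actual losses against an oblivious adversary.

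Several tools come from earlier work.

- The polyhedral facts in Lemma 6 are of the kind used in [8, 9, 15].
- Our adaptive algorithm uses exploration by optimization [10, 11], its high-probability form [4] and the log-barrier viewpoint of [9]. Its rescaling step is related to [12], and the quantity $D$ below is a variant of the decision-estimation coefficient [4].
- Our depth is modelled on the singularity degree in error bounds [20].
- The stopping argument in Theorem 14(b) follows [9], and the random activation in Algorithm 1 resembles randomized debiasing [17].

## 2 Problem Setup

A *dueling instance* consists of $K$ items, a set of admissible pairs, and a finite family of preference matrices $P_z$, which we think of as user types. The Borda score is $b_z(x)=\frac1{K-1}\sum_{y\ne x}P_z(x,y)$. In round $t$ the adversary picks $z_t$ and the learner picks an admissible pair $(x_t,y_t)$. The learner sees a draw from $\mathrm{Ber}(P_{z_t}(x_t,y_t))$ and loses $-\frac12(b_{z_t}(x_t)+b_{z_t}(y_t))$.

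This is a special case of a *finite game*. Such a game has finitely many actions $a$, outcomes $z$ and signals $s$, a loss $L(a,z)$ and a signal law $S(s\mid a,z)$. We extend $L$ and $S$ linearly to distributions.

The *flag* of an outcome distribution $\mu$ is the array $\varphi=S\mu$ with entries $\varphi(a,s)=S(s\mid a,\mu)$. The flags form a polytope $\Phi$. For a mixed action $\pi$, put

$$V(\pi,\varphi)=\max_{\mu:S\mu=\varphi}L(\pi,\mu),\qquad V_*(\varphi)=\min_\pi V(\pi,\varphi),\qquad \Delta(\pi,\varphi)=V(\pi,\varphi)-V_*(\varphi).$$

The function $V_*$ is concave. The regret is

$$R_T=\sum_{t=1}^TL(a_t,z_t)-T\,V_*\Big(\frac1T\sum_{t=1}^TSz_t\Big).$$

If all pairs, including self-duels, are admissible, the flag is the preference matrix and $R_T$ is the Borda regret of [19].

An *oblivious* adversary fixes $z_1,\ldots,z_T$ in advance. An *adaptive* one chooses $z_t$ knowing all earlier actions and signals. We write $R_T^{\rm obl}\le R_T^{\rm ad}$ for the two minimax values of $\mathbf E R_T$. The learner knows the game and $T$, and $\pi_t$ denotes the law of $a_t$ given earlier actions and signals.

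Throughout, the game is fixed and $T$ is large. The symbols $\lesssim,O,\Omega,\Theta$ hide constants depending only on the game, and a tilde also hides powers of $\log T$.

The next lemma lets us describe dueling instances as finite games.

**Lemma 1.** *Every finite game with binary signals and integer losses is a dueling instance, up to a positive affine change of the loss. If its signals are deterministic, each user type is a single ranking.*

Our exponents have a common form:

$$\sigma_d(q)=1+q+\dots+q^{d-1},\qquad \alpha(q,d)=\frac{\sigma_d(q)+1}{2\sigma_d(q)+1},$$

with $\sigma_0=0$. In particular,

$$\alpha(2,d)=\frac{2^d}{2^{d+1}-1}=\frac23,\frac47,\frac8{15},\ldots\qquad \alpha(4,d)=\frac{4^d+2}{2\cdot4^d+1}=\frac23,\frac6{11},\frac{22}{43},\ldots$$

## 3 Dueling Bandits against Oblivious Adversaries

### 3.1 The Probe-and-Bet Algorithm

For $d,n\ge1$, the game $G_{d,n}$ has levels $i\in[d]$ and gates $(i,k)\in[d]\times[n]$.

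- An outcome specifies bits $\beta_i^+,\beta_i^-$ for each level and a hidden bit $\lambda_{i,k}$ for each gate. Write $u_i=\beta_i^+-\beta_i^-$.
- An action specifies a *bet* $h_{i,k}\in\{-1,0,1\}$ for each gate and at most one *probe* $(i,\theta)\in[d]\times\{\pm1\}$.
- The signal is $\beta_i^\theta$, or $0$ if there is no probe.

Define the *exposures* $\xi_{i,k}=|h_{i,k}|$ for $k\ge1$. Let $\xi_{i,0}$ indicate a probe at level $i+1$ when $i<d$, and set $\xi_{d,0}=1$. The loss is

$$L=\mathbf 1\{\text{probe at level }1\}+\sum_{i=1}^d\Big[\sum_{k=1}^n\lambda_{i,k}\big(|u_i|\,\xi_{i,k-1}-6u_ih_{i,k}\big)-4n|u_i|\Big].\tag{1}$$

Thus probing level $i+1$ may be charged, and a bet on the sign of $u_i$ offsets the charge. That bet may be charged in turn, up to $n$ layers.

**Lemma 2.** *In $G_{d,n}$, $V_*(S\mu)=-4n\sum_i|\mathbf E_\mu u_i|$.*

Let $q_n=3/(1-4^{-n})$, so that $q_1=4$. Given $R>0$, define

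$$\eta_1=\frac RT,\qquad \omega_i=\frac{R^2\eta_i}T,\qquad f_{i,k}=\omega_i^{(1-4^{k-n})/3}\ \ (0\le k\le n),\qquad \eta_{i+1}=f_{i,0}.\tag{2}$$

For $R=T^{\alpha(q_n,d)}$ the solution is $\eta_i=(R^2/T)^{-\sigma_{d+1-i}(q_n)}$. Hence

$$\eta_i\le\eta_{i+1}=f_{i,0}\le\dots\le f_{i,n}=1,\qquad \eta_{d+1}=1,\qquad f_{i,k-1}^4=\omega_if_{i,k}.\tag{3}$$

Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

> **Algorithm 1: Probe-and-Bet**
>
> 1. Take (2) with $R=T^{\alpha(q_n,d)}$. Set $p_{i,k}=\eta_i/(dnf_{i,k})$ and $Z_{i,k}=0$.
> 2. Once, at the start, activate each gate $(i,k)$ with probability $f_{i,k}$.
> 3. For $t=1,\ldots,T$:
>    - At each inactive gate bet $0$. At each active gate bet a random sign with mean $\operatorname{clip}\big(Z_{i,k}/(4\sqrt{p_{i,k}T})\big)$.
>    - Select at most one active gate, choosing $(i,k)$ with probability $p_{i,k}$.
>    - If $(i,k)$ is selected, probe $(i,\theta)$ for a uniform sign $\theta$ and add $\theta(2\beta_i^\theta-1)$ to $Z_{i,k}$.

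**Theorem 3.** *In $G_{d,n}$, Algorithm 1 has expected regret $O(T^{\alpha(q_n,d)})$ against every oblivious adversary. A variant that bets only when confident has expected regret $O(T^{\alpha(2,d)}\sqrt{\log T})$ against every adaptive adversary.*

The key lemma says that a bet leans the right way long before it becomes reliable.

**Lemma 4.** *Let $p\in[1/T,1]$, $t\le T$, $u_1,\ldots,u_t\in\{0,\pm1\}$ and $U=\sum_su_s$. Let $X_1,\ldots,X_t$ be independent, with $X_s=0$ with probability $1-p$. Otherwise $X_s$ equals $u_s$ if $u_s\neq0$, and is a uniform sign if $u_s=0$. Put $H=\mathbf E\operatorname{clip}\big(\sum_sX_s/(4\sqrt{pT})\big)$. Then $H=0$ if $U=0$, and*

$$6\operatorname{sgn}(U)H\ge\min\{|U|\sqrt{p/T},\,1\}.$$

**Proof overview.** Take $n=1$, and let $U$ be the running sum of $u_i$. By Lemma 4, the mean bet covers the charge once $|U|$ is of order $\eta_{i+1}\sqrt{T/\eta_i}$. Until then each step costs $\eta_{i+1}$, so level $i$ costs about $\eta_{i+1}^2\sqrt{T/\eta_i}$. Waiting for confidence would cost $\eta_{i+1}\sqrt{T/\eta_i}$. Steps that move $U$ back toward zero are paid for by the concavity of the benchmark. Appendix B gives the details.

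### 3.2 Regret Analysis with Rare Feedback

The gap grows when informative signals are rare. The game $H_d$ has the same actions as $G_{d,1}$.

For each level, an outcome specifies $u_i\in\{0,\pm1\}$, a hidden bit $\lambda_i$, and whether the level is *sharp* or *blurred*. A sharp level emits the token $u_i$. A blurred level emits $u_i$ with probability $2/3$ and $-u_i$ otherwise. The probe $(i,\theta)$ reports whether the token of level $i$ equals $\theta$.

The loss is $\mathbf 1\{\text{probe at level }1\}$ plus one term per level. That term is $\lambda_i(|u_i|\xi_{i,0}-6u_ih_{i,1})$ for a sharp level and $24|u_i|$ for a blurred one.

**Theorem 5.** *In $H_d$, $R_T^{\rm obl}=O(T^{2^{-d}})$.*

Here the learner simply bets on the last token it detected.

## 4 General Finite Games against Adaptive Adversaries

We now bound the adaptive regret of any finite game in terms of an integer. Section 5 bounds the oblivious regret from below in terms of the same integer.

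**Lemma 6.** *Every finite game has the following properties.*

*(a) $V_*=\min_{j\in[m]}c_j$ for finitely many affine functions $c_j$.*

*(b) $\Phi$ has a triangulation on each simplex of which $\Delta(\pi,\cdot)$ is affine for every $\pi$.*

*(c) There is a finite set $\Pi$ of mixed actions such that every $\pi$ is a convex combination $\sum_{\rho\in\Pi}\nu_\rho\rho$ with $\Delta(\pi,\cdot)=\sum_\rho\nu_\rho\Delta(\rho,\cdot)$.*

For a tuple $\boldsymbol\varphi=(\varphi_1,\ldots,\varphi_m)\in\Phi^m$ and $\rho\in\Pi$, define

$$A_\rho=\sum_j\Delta(\rho,\varphi_j),\qquad M_{a,s}=\max_j\varphi_j(a,s),\qquad \ell_{a,s}=M_{a,s}-\min_j\varphi_j(a,s).$$

These measure the cost of $\rho$, the noise in a signal, and the disagreement about that signal. Cover $\Phi^m$ by finitely many polytopes $Q$. Each is obtained by fixing a simplex for every $\varphi_j$ and an ordering of $\varphi_1(a,s),\ldots,\varphi_m(a,s)$ for every $(a,s)$. On each $Q$, the functions above are nonnegative and affine.

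**Definition 7.** Fix $Q$. We define increasing sets $\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$ of its vertices. The *rank* $\operatorname{rk}(F)$ of a nonnegative affine function is the least $l$ such that $F$ is positive somewhere on $\mathcal V_l$, or $\infty$ if there is none. The rank of an action is $\operatorname{rk}(a)=\max\{\operatorname{rk}(A_\rho):\rho(a)>0\}$.

The set $\mathcal V_0$ consists of the vertices where all $\ell_{a,s}$ vanish. A vertex $v$ belongs to $\mathcal V_{l+1}$ if every $(a,s)$ with $\ell_{a,s}(v)>0$ satisfies:

> one of $\operatorname{rk}(a)$ and $\operatorname{rk}(M_{a,s})$ is $0$, and the other is at most $l$.

The *depth* of the game is $\min_Q\max_\rho\operatorname{rk}(A_\rho)$. The *weak depth* is defined in the same way, requiring only that one of the two ranks be at most $l$.

Both depths are at least $1$. Indeed, if $\mathcal V_0$ is nonempty, its average is a tuple $(\varphi,\ldots,\varphi)$, and some $\rho\in\Pi$ is optimal at $\varphi$.

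**Theorem 8.** *If the depth is $d<\infty$, then $R_T^{\rm ad}=O(T^{\alpha(2,d)}\log^2T)$. If the depth is infinite, then $R_T^{\rm ad}=O(\sqrt T\log^2T)$. If the weak depth is infinite, then $R_T^{\rm ad}=O(\log^2T)$.*

The proof rests on three lemmas. For $\gamma\ge1$, with $0/0=0$, put

$$I_a=\sum_s\frac{\ell_{a,s}^2}{M_{a,s}},\qquad D(\gamma)=\sup_{\boldsymbol\varphi\in\Phi^m}\min_{\rho\in\Pi}\Big[A_\rho-\gamma\sum_a\rho(a)I_a\Big]\ge0.$$

Let $\Lambda=4\ln(emT^2)$, $\Gamma=384m^2\Lambda\gamma$ and $r_j(\pi,z)=L(\pi,z)-c_j(Sz)$.

**Lemma 9.** *For any $W_1,\ldots,W_m\ge\Gamma$, there are a mixed action $\pi$ and numbers $g_j(a,s)\in[-1/\Lambda,1/\Lambda]$ such that*

$$\sum_j\big(g_j(a,s)-g_j(a,s)^2\big)\ge0\quad\text{for all }a,s,\tag{4}$$

$$r_j(\pi,z)+W_j\,\mathbf E_{a\sim\pi,\,s\sim S(\cdot\mid a,z)}\big[g_j+\Lambda g_j^2\big]\le D(\gamma)\quad\text{for all }j,z.\tag{5}$$

In the algorithm, $W_j$ is a cautious estimate of the learner's remaining budget against $c_j$.

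> **Algorithm 2: Budget Tracking**
>
> 1. Set $W_j=\Gamma$ and $B_j=4\Gamma$ for all $j$.
> 2. For $t=1,\ldots,T$:
>    - Obtain $(\pi_t,g)$ from Lemma 9, play $a_t\sim\pi_t$ and observe $s_t$.
>    - Multiply each $W_j$ by $1+g_j(a_t,s_t)$.
>    - *Refill:* if $W_j<\Gamma$, double $W_j$.
>    - *Withdrawal:* if $W_j>B_j$, halve $W_j$ and double $B_j$.

**Lemma 10.** *Against every adaptive adversary, Algorithm 2 has expected regret at most $TD(\gamma)+O(\gamma\log^2T)$.*

**Lemma 11.** *If the depth is $d\le\infty$, then $D(\gamma)\lesssim\gamma^{-(1-2^{-d})}$. If the weak depth is infinite, then $D(\gamma)=0$ for all large $\gamma$.*

The three parts of Theorem 8 follow by taking $\gamma=T^{\alpha(2,d)}$, $\gamma=\sqrt T$ and $\gamma$ a large constant.

## 5 Lower Bounds

We begin with a change-of-measure lemma.

**Lemma 12.** *Fix a learner and flags $\varphi,\varphi'$, where $\varphi'$ vanishes wherever $\varphi$ does. Let $\mathbf P,\mathbf P'$ be the laws of the action-signal history under these flags. For a stopping time $\tau\le T$, set*

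$$J=\mathbf E_{\mathbf P}\sum_{t\le\tau}\sum_{a,s}\pi_t(a)\frac{(\varphi'(a,s)-\varphi(a,s))^2}{\varphi(a,s)}.$$

*Then $\mathbf P$ and $\mathbf P'$ differ by at most $2\sqrt J$ on every event determined by the first $\tau$ rounds.*

**Lower bound for general finite games.**

**Theorem 13.** *If the depth is $d<\infty$, then $R_T^{\rm obl}=\Omega(T^{\alpha(4,d)})$. If the weak depth is $d<\infty$, then $R_T^{\rm obl}=\Omega(T^{4^{-d}})$.*

**Proof outline.** We perturb one reference flag at $d$ successively finer scales. Suppose the actions that detect the current perturbations are rarely played. Then the learner's mean action hardly changes under those perturbations, so one mixed action is nearly optimal for all of them. This forces the actions of the next rank to be rare as well. After $d$ steps every action is rare, which is impossible.

**Lower bounds for the dueling instances.**

**Theorem 14.** *(a) In $G_{d,n}$, $R_T^{\rm obl}=\Omega(T^{\alpha(q_n,d)})$.*

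*(b) In $G_{d,n}$, $R_T^{\rm ad}=\Omega(T^{\alpha(2,d)})$. In $H_d$, $R_T^{\rm ad}=\Omega(T^{1/(d+1)})$.*

Together with Theorem 3, this determines both rates of $G_{d,n}$. For $d=2$ they are

$$R_T^{\rm obl}=\Theta\Big(T^{\frac{5\cdot4^n-2}{9\cdot4^n-3}}\Big),\qquad R_T^{\rm ad}=\tilde\Theta(T^{4/7}).$$

**Corollary 15 (the price of adaptivity).** *Let $\kappa\in(1/2,2/3]$, and let $d\ge1$ be the least integer with $\alpha(4,d)\le\kappa$.*

1. *Every finite game with $R_T^{\rm obl}\le T^{\kappa+o(1)}$ has $R_T^{\rm ad}=\tilde O(T^{\alpha(2,d)})$.*
2. *Some dueling instance with $R_T^{\rm obl}=O(T^\kappa)$ has $R_T^{\rm ad}=\Omega(T^{\alpha(2,d)})$.*
3. *In every finite game, $R_T^{\rm obl}\le T^{1/2+o(1)}$ implies $R_T^{\rm ad}=\tilde O(\sqrt T)$, and $R_T^{\rm obl}\le T^{o(1)}$ implies $R_T^{\rm ad}=O(\log^2T)$.*

*Proof.* In part 1, Theorem 13 forces the depth to be at least $d$. In part 3, it forces the depth, respectively the weak depth, to be infinite. Now apply Theorem 8. For part 2, take $G_{d,1}$ and use Lemma 1. ∎

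## 6 Conclusion and Future Scopes

When scores cannot be identified from comparisons, oblivious and adaptive adversaries can force different polynomial rates. Above $\sqrt T$ we found the largest possible difference over all finite games, and showed that dueling bandits attain it.

Three questions remain open. First, we do not give the exact oblivious exponent of every game, and the family $G_{2,n}$ shows that depth alone cannot determine it. Second, we do not know the sharp trade-off below $\sqrt T$. Third, our oblivious upper bounds hold in expectation and let gains on some runs offset losses on others. We do not know the corresponding high-probability rates.

## References

1. S. Akash, P. Gajane, J. Singh. Best-of-both-worlds multi-dueling bandits. arXiv:2603.18972, 2026.
2. G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
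3. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.
4. D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
5. P. Gajane, T. Urvoy, F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. *ICML*, 2015.
6. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
7. M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
8. J. Kwon, V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. *AISTATS*, 2017.
9. T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.
10. T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.
11. T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.
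12. C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
13. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
14. G. Lugosi, S. Mannor, G. Stoltz. Strategies for prediction under imperfect monitoring. *Math. Oper. Res.*, 2008.
15. S. Mannor, V. Perchet, G. Stoltz. Robust approachability and regret minimization in games with partial monitoring. *COLT*, 2011.
16. J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
17. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
18. A. Rustichini. Minimizing regret: the general case. *Games Econ. Behav.*, 1999.
19. A. Saha, T. Koren, Y. Mansour. Adversarial dueling bandits. *ICML*, 2021.
20. J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 2000.
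21. J. Suk, A. Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950.
22. Y. Yue, J. Broder, R. Kleinberg, T. Joachims. The K-armed dueling bandits problem. *J. Comput. Syst. Sci.*, 2012.

## A Appendix for Section 2

**Proof of Lemma 1.** Label the actions $1,\ldots,k$, and shift the loss so that $1\le L\le L_{\max}$. Let $C=2k+1$ and $K=C(L_{\max}+1)$. The admissible pairs are $k$ disjoint pairs $(x_a,y_a)$.

Given $z$, draw a signal $s_a\sim S(\cdot\mid a,z)$ for each $a$. Rank $x_a$ and $y_a$ at the positions $CL(a,z)\pm a$, with $x_a$ ahead exactly when $s_a=1$. These $2k$ positions are distinct and lie in $[K]$. The other items fill the remaining positions.

Let $P_z$ be the preference matrix of this random ranking. Then $P_z(x_a,y_a)=S(1\mid a,z)$. Position $r$ has Borda score $(K-r)/(K-1)$, so the pair has average score $(K-CL(a,z))/(K-1)$. ∎

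## B Appendix for Section 3

**Proof of Lemma 2.** The flag records only the means of the bits $\beta_i^\pm$. It is therefore also produced by a distribution with all $\lambda_{i,k}=0$ and each pair $\beta_i^\pm$ monotonically coupled. There $\mathbf E|u_i|=|\mathbf Eu_i|$, so every action loses at least $-4n\sum_i|\mathbf Eu_i|$.

Conversely, let $\theta_i\in\{\pm1\}$ be a sign of $\mathbf Eu_i$. Make no probe and bet $\theta_i$ at all gates of level $i$. The bracket in (1) is at most $-4n$ when $u_i=\theta_i$, at most $3n$ when $u_i=-\theta_i$, and zero when $u_i=0$. In every case it is at most $-4n\theta_iu_i$. ∎

**Proof of Lemma 4.** By symmetry assume $U\ge0$, and write $B=4\sqrt{pT}\ge4$. Replace $U$ of the entries $+1$ by $0$. The sum of the $X_s$ then has a symmetric law, so the expectation is zero.

Restore those entries one at a time. A restoration moves mass $p/2$ of one $X_s$ from $-1$ to $+1$. It therefore raises the expectation by at least $(p/B)\Pr(|Z|\le B-1)\ge0$, where $Z$ is the sum of the other variables.

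After $j$ restorations, $Z$ has mean $pj$ and variance at most $pT$. If $j\le\sqrt{T/p}$, the mean is at most $B/4$, and Chebyshev's inequality gives

$$\Pr(|Z|>B-1)\le\frac{pT}{(B/2)^2}=\frac14.$$

Thus at least $\min\{U,\sqrt{T/p}\}$ restorations each add at least $\frac3{16}\sqrt{p/T}$, and $\frac3{16}>\frac16$. ∎

**Proof of Theorem 3.** Fix a level $i$ and let $U_t=\sum_{s\le t}u_{s,i}$. Call a round with $u_{t,i}\ne0$ *inward* if $|U_t|<|U_{t-1}|$, and *outward* otherwise. Let $N_i$ count the inward rounds. Then $\sum_t|u_{t,i}|-|U_T|=2N_i$, so Lemma 2 gives

$$R_T=\#\{\text{probes at level }1\}+\sum_i\Big[\sum_{t,k}\lambda_{t,i,k}\big(|u_{t,i}|\xi_{t,i,k-1}-6u_{t,i}h_{t,i,k}\big)-8nN_i\Big].\tag{6}$$

The sequence $|U_t|$ crosses each unit interval upward at most once more than it crosses downward. Hence, for any $x\ge0$,

$$\#\{\text{outward rounds with }|U_{t-1}|\le x\}\le x+1+N_i.\tag{7}$$

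*Oblivious adversary.* In each round, level $i$ is probed with probability $\sum_kf_{i,k}p_{i,k}=\eta_i/d$. The first term of (6) therefore has mean at most $R$, and $\mathbf E\xi_{t,i,k}\le f_{i,k}$ for all $k\ge0$.

Given that gate $(i,k)$ is active, the increments of $Z_{i,k}$ are as in Lemma 4 with $p=p_{i,k}$. Since $\lambda_{t,i,k}$ is fixed in advance, the gate's expected term in an outward round is at most

$$\Big(f_{i,k-1}-f_{i,k}\min\big\{|U_{t-1}|\sqrt{p_{i,k}/T},\,1\big\}\Big)_+.$$

This is at most $f_{i,k-1}$. By (3) it vanishes once $|U_{t-1}|\ge x:=(f_{i,k-1}/f_{i,k})\sqrt{T/p_{i,k}}$. An inward round costs at most $7$.

By (7), the gate contributes at most $f_{i,k-1}x+1+8N_i$ in total. By (2) and (3),

$$f_{i,k-1}x=\sqrt{\frac{dnT\,f_{i,k-1}^4}{\eta_if_{i,k}}}=\sqrt{dn}\,R.$$

The terms $8N_i$ cancel in (6), leaving $O(R)$.

*Adaptive adversary.* Now take $R=T^{\alpha(2,d)}$ and $\eta_i=(R^2/T)^{-\sigma_{d+1-i}(2)}$. Then $\eta_1T=R$ and $\eta_{i+1}\sqrt{T/\eta_i}=R$.

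Probe level $i$ with probability $\eta_i/d$ and a uniform $\theta$. Estimate $U_t$ by $d/\eta_i$ times the sum of the observed values $\theta(2\beta_i^\theta-1)$. The error is a martingale with increments $O(1/\eta_i)$ and total conditional variance $O(T/\eta_i)$. Since $\eta_iT\ge R$, the martingale Bernstein inequality [6] bounds all errors by $x_i=O(\sqrt{T\log T/\eta_i})$ with probability $1-1/T$.

If the estimate exceeds $x_i$ in absolute value, bet its sign at all gates of level $i$. Otherwise bet $0$ at all of them. In (6), replace $\xi_{t,i,0}$ by its conditional mean, which is at most $\eta_{i+1}$; this preserves the expectation.

On the good event, an outward round with bets costs at most $0$. An outward round without bets has $|U_{t-1}|\le2x_i$ and costs at most $\eta_{i+1}$. An inward round costs at most $7n$. By (7), the bracket in (6) is at most $\eta_{i+1}(2x_i+1)=O(R\sqrt{\log T})$. The bad event contributes $O(1)$. ∎

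**Proof of Theorem 5.** Let $v_i^\pm$ be the probabilities of the tokens $\pm1$ at level $i$. These determine the flag, and

$$V_*\ge24\sum_i\min\{3v_i^-,\ 3v_i^+,\ v_i^++v_i^-\}.\tag{8}$$

To see this, set all hidden bits to zero. If $v_i^+\ge2v_i^-$, use a blurred $+1$ with probability $3v_i^-$ and a sharp $+1$ with probability $v_i^+-2v_i^-$. The case $v_i^-\ge2v_i^+$ is symmetric. Otherwise use a blurred $\pm1$ with probability $2v_i^\pm-v_i^\mp$.

Let $R=T^{2^{-d}}$ and $\eta_i=R^{1-2^{d+1-i}}$. Then $\eta_1T=R$, $\eta_{i+1}^2/\eta_i=R$ and $\eta_{d+1}=1$. The learner makes each probe $(i,\theta)$ with probability $p=\eta_i/(2d)$. It bets on the last token detected at level $i$, or $0$ if there has been none.

Fix a level, and let $\bar h$ be the mean bet. In a round with $u_i\ne0$, $\bar h$ moves a fraction $p$ of the way to $u_i$ if the level is sharp, and to $u_i/3$ if it is blurred. It suffices to bound the level's expected loss minus each of the three linear pieces in (8), summed over rounds. Rounds with $u_i=0$ contribute nothing.

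Against $24(v_i^++v_i^-)$, no round contributes a positive amount.

Against $72v_i^-$, write $g=(\eta_{i+1}-6\bar h)_+\in[0,7]$ and $\Psi(g)=\sum_{j\ge0}(g-5pj)_+$. There are three cases.

- A sharp $+1$ contributes at most $g$. The new value of $g$ is at most $(g-5p)_+$, so $\Psi$ falls by at least $g$.
- A blurred $+1$ contributes $0$ and does not increase $g$.
- A round with $u_i=-1$ contributes at most $-24$. It raises $g$ by at most $12p$, and hence $\Psi$ by at most $12p\big(\frac7{5p}+1\big)<24$.

The total is therefore at most the initial potential, $\Psi(\eta_{i+1})\le\eta_{i+1}^2/(5p)+1=O(R)$. The piece $72v_i^+$ is symmetric, and probes at level $1$ cost at most $R$. ∎

## C Appendix for Section 4

**Proof of Lemma 6.** (a) By the minimax theorem, $V_*(\varphi)$ is the largest $x$ for which some $\mu$ has $S\mu=\varphi$ and $x\le L(a,\mu)$ for all $a$. Its hypograph is a projection of a polyhedron, which gives (a). Likewise, each $V(\pi,\cdot)$ is concave and continuous.

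(b) The vertices of $\{\mu\ge0:S\mu=\varphi\}$ are the nonnegative members of a finite list of basic solutions, each linear in $\varphi$. Cut $\Phi$ along the hyperplanes where a coordinate of a basic solution vanishes, and along those where two $c_j$ agree.

Inside a cell, $V(\pi,\cdot)$ is the maximum of a fixed list of linear functions. It is thus convex as well as concave, and so affine. The function $V_*$ is affine there too. Triangulate this cell complex.

(c) For each vertex $\varphi$ of the triangulation, $\Delta(\cdot,\varphi)$ is a maximum of finitely many affine functions. Cut the simplex of mixed actions into polytopes on which all these functions are affine, and let $\Pi$ be the set of their vertices. By (b), $\Delta(\cdot,\varphi)$ is affine on each polytope for every $\varphi\in\Phi$. ∎

**Proof of Lemma 9.** Use the variables $\pi(a)$ and $\pi(a)g_j(a,s)$. The range constraint and (4) define a compact convex set, on which the left side of (5) is convex and continuous. By the minimax theorem [7], it suffices to satisfy (5) on average under an arbitrary distribution on pairs $(j,z)$.

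Let $\nu_j$ be its marginal and $\mu_j$ the conditional law of $z$, chosen arbitrarily if $\nu_j=0$. Put $\varphi_j=S\mu_j$ and $t_j(a,s)=\nu_jW_j\varphi_j(a,s)$. Since $r_j(\pi,\mu_j)\le\Delta(\pi,\varphi_j)$ and $\Delta\ge0$, the average is at most

$$\sum_j\Delta(\pi,\varphi_j)+\sum_a\pi(a)\sum_s\sum_jt_j\,(g_j+\Lambda g_j^2).\tag{9}$$

Fix $(a,s)$, and let $t_+,t_-$ be the largest and smallest $t_j$. If they are equal, take $g=0$. Otherwise let $x=(t_+-t_-)/(12\Lambda t_+)\le1/48$. Set $g_j=-x$ at one maximizer, $g_j=x+3x^2$ at one minimizer, and $g_j=0$ elsewhere.

Since $(x+3x^2)^2\le2x^2$, the range constraint and (4) hold. Moreover,

$$\sum_jt_j(g_j+\Lambda g_j^2)\le-x(t_+-t_-)+6\Lambda x^2t_+=-\frac{(t_+-t_-)^2}{24\Lambda t_+}\le-\frac{(\sqrt{t_+}-\sqrt{t_-})^2}{24\Lambda}.$$

Relabel so that $\nu_1\ge1/m$, and consider the nonnegative unit vectors $y_j=\sqrt{\varphi_j(a,\cdot)}$. For every $j$,

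$$\sum_s(\sqrt{t_+}-\sqrt{t_-})^2\ge\big\|\sqrt{\nu_1W_1}\,y_1-\sqrt{\nu_jW_j}\,y_j\big\|^2\ge\nu_1W_1\big(1-\langle y_1,y_j\rangle^2\big)\ge\frac\Gamma{2m}\|y_1-y_j\|^2.$$

On the other hand,

$$I_a\le4\sum_s\big(\max_jy_j(s)-\min_jy_j(s)\big)^2\le8m\max_j\|y_1-y_j\|^2.$$

The second term of (9) is therefore at most $-\frac{\Gamma}{384m^2\Lambda}\sum_a\pi(a)I_a=-\gamma\sum_a\pi(a)I_a$. The best $\pi\in\Pi$ makes (9) at most $D(\gamma)$. ∎

**Proof of Lemma 10.** Write $D=D(\gamma)$ and $G_j=\sum_tr_j(\pi_t,z_t)$, so that $\mathbf ER_T=\mathbf E\max_jG_j$. At the start of every round, $\Gamma\le W_j\le B_j$.

Let $X_{t,j}=r_j(\pi_t,z_t)-D+W_jg_j(a_t,s_t)$, with $W_j$ taken at the start of round $t$. If $0<\theta\le\Lambda/W_j$, then (5) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\mathbf E\big[e^{\theta X_{t,j}}\mid\text{past},z_t\big]\le1.$$

For each $B=2^i\cdot4\Gamma$ with $0\le i<T$, take $\theta=\Lambda/B$ and stop when $B_j$ exceeds $B$. By the maximal inequality for nonnegative supermartingales [16], the stopped sum exceeds $B/4$ with probability at most $e^{-\Lambda/4}$. A union bound shows that, with probability at least $1-1/T$,

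$$\sum_{t\le T}X_{t,j}\le B_j/4\quad\text{for all }j,$$

where $B_j$ now denotes the final value. We work on this event; its complement contributes $O(1)$.

Let $N$ be the total number of refills. Each adds less than $\Gamma$, and the withdrawals remove at least $B_j/2-2\Gamma$ from $W_j$. Since $W_j$ starts at $\Gamma$ and ends no lower, $\sum_tW_jg_j\ge B_j/2-(N+2)\Gamma$. Consequently,

$$G_j\le TD+(N+2)\Gamma-B_j/4.\tag{10}$$

We have $G_j\ge-O(T)$, $D=O(1)$ and $N\le mT$. So (10) gives $B_j=O(T\Gamma)$.

Finally consider $\sum_j\log_2(W_j/\Gamma)$, which starts at $0$. The multiplicative steps never decrease it, by (4) and $\ln(1+g)\ge g-g^2$. Each refill adds $1$ and each withdrawal subtracts $1$. Both its final value and the number of withdrawals are at most $\sum_j\log_2(B_j/\Gamma)=O(\log T)$. Thus $N=O(\log T)$, and (10) completes the proof. ∎

**Proof of Lemma 11.** It suffices to consider a tuple whose bracket in the definition of $D$ is positive for every $\rho$. Then

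$$\ell_{a,s}^2\lesssim A_\rho M_{a,s}/\gamma\qquad\text{whenever }\rho(a)>0.\tag{11}$$

Write the tuple as a convex combination $\sum_vw_vv$ of the vertices of its polytope $Q$. Let $t_l=\max_{v\notin\mathcal V_l}w_v$, with an empty maximum equal to $0$. At this tuple, each of our affine functions is $O(1)$, and those of rank greater than $l$ are $O(t_l)$. Also $w_v\lesssim\ell_{a,s}$ whenever $\ell_{a,s}(v)>0$. In particular, (11) gives $t_0^2\lesssim1/\gamma$.

Suppose $v\notin\mathcal V_{l+1}$. Then for some $(a,s)$ with $\ell_{a,s}(v)>0$, either both $\operatorname{rk}(a)$ and $\operatorname{rk}(M_{a,s})$ are positive, or one exceeds $l$. Applying (11) with a $\rho$ that attains $\operatorname{rk}(a)$ yields

$$t_{l+1}^2\lesssim(t_0^2+t_l)/\gamma.$$

By induction, $t_{l-1}\lesssim\gamma^{-(1-2^{-l})}$. If the depth is $d<\infty$, some $A_\rho$ has rank at least $d$, so its bracket is $O(t_{d-1})$.

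If the depth is infinite, take $l$ beyond which the sets $\mathcal V_l$ are constant. Then $t_l^2\lesssim\gamma^{-2}+t_l/\gamma$, so some $A_\rho\lesssim t_l\lesssim1/\gamma$.

Under the weak rule both ranks exceed $l$, so $t_{l+1}^2\lesssim t_l^2/\gamma$. Once the sets are constant, this forces $t_l=0$ for large $\gamma$. If the weak depth is infinite, some $A_\rho$ is then zero, contradicting the positivity of its bracket. ∎

## D Appendix for Section 5

**Proof of Lemma 12.** Let $Z_t$ be the likelihood ratio of $\mathbf P'$ to $\mathbf P$. Let $\tau'$ be the earlier of $\tau$ and the first time that $Z_t\ge2$. Orthogonality of martingale increments gives $\mathbf E(Z_{\tau'}-1)^2\le4J$. Hence $\mathbf E(1-Z_{\tau'})_+=\mathbf E(Z_{\tau'}-1)_+\le\sqrt J$. The total variation distance is

$$\mathbf E(1-Z_\tau)_+\le\mathbf E(1-Z_{\tau'})_++\mathbf P(Z_{\tau'}\ge2)\le2\sqrt J.\qquad∎$$

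The adversaries below are randomized, and each $Sz_t$ has a fixed mean $\varphi$. By concavity, the expected benchmark is then at most $TV_*(\varphi)$. For an oblivious adversary, averaging yields a fixed sequence with at least the same expected regret.

**Proof of Theorem 13.** Suppose a learner has expected regret at most $R\in[1,T]$ against every oblivious adversary, and put $\delta=R/T$. Let $\bar\pi(\varphi)$ be its expected average action distribution when the outcomes are i.i.d. with flag $\varphi$. This depends only on the flag, so the adversary may pick the worst outcome distribution with that flag. Hence

$$\Delta(\bar\pi(\varphi),\varphi)\le\delta\quad\text{for all }\varphi\in\Phi.\tag{12}$$

*Step 1: Scales.* We treat both statements together, with $N=R$ for depth and $N=T$ for weak depth. Set $\zeta=(\delta^2/N)^{1/3}\le T^{-1/3}$ and $\epsilon_l=\zeta^{1-4^{-l}}$. Then $\epsilon_0=1$, the ratios $\epsilon_l/\epsilon_{l-1}$ tend to $0$ uniformly in $R$, and

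$$N\epsilon_l^2/\epsilon_{l-1}=(\delta/\epsilon_l)^2.\tag{13}$$

We will show that $\epsilon_d\lesssim\delta$. We may assume $\epsilon_d\ge\delta$.

*Step 2: Environments.* Fix a polytope $Q$ attaining $d$. Let $\boldsymbol\varphi^l=(\varphi_1^l,\ldots,\varphi_m^l)$ be the average of $\mathcal V_l$. A nonnegative affine function is positive at $\boldsymbol\varphi^l$ exactly when its rank is at most $l$. Put $\bar\varphi^l=\frac1m\sum_j\varphi_j^l$ and

$$\psi_j^l=\frac{\sum_{i=0}^{l}\epsilon_i\varphi_j^i+\sum_{i=l+1}^{d}\epsilon_i\bar\varphi^i}{\sum_{i=0}^{d}\epsilon_i}\in\Phi.$$

The flag $\psi=\psi_j^0$ does not depend on $j$, and $\psi_j^l\le m\psi$ entrywise. Write $\pi=\bar\pi(\psi)=\sum_\rho\nu_\rho\rho$ as in Lemma 6(c). We prove by induction on $l=0,\ldots,d$ that

$$\nu_\rho\lesssim\delta/\epsilon_l\quad\text{whenever }\operatorname{rk}(A_\rho)\le l.\tag{14}$$

Note that (14) implies $\pi(a)\lesssim\delta/\epsilon_l$ whenever $\operatorname{rk}(a)\le l$.

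*Step 3: The mean action barely moves.* Assume (14) below $l$, and apply Lemma 12 to $\psi$ and $\psi_j^l$ with $\tau=T$. The pair $(a,s)$ contributes to $J$ only if $i=\operatorname{rk}(\ell_{a,s})$ lies in $\{1,\ldots,l\}$. In that case $\operatorname{rk}(M_{a,s})\le i$, and the contribution is at most a constant times

$$T\pi(a)\,\epsilon_i^2\big/\epsilon_{\operatorname{rk}(M_{a,s})}.$$

Under the rule for depth, one of $\operatorname{rk}(a)$ and $\operatorname{rk}(M_{a,s})$ is zero and the other is at most $i-1$. Either way the contribution is $O(R\epsilon_i^2/\epsilon_{i-1})$.

Under the weak rule, it is $O(T\delta\epsilon_i/\epsilon_{i-1})$ if $\operatorname{rk}(a)\le i-1$, and $O(T\epsilon_i^2/\epsilon_{i-1})$ if $\operatorname{rk}(M_{a,s})\le i-1$. Since $\delta\le\epsilon_i$, the second bound covers both cases.

By (13), $J\lesssim(\delta/\epsilon_l)^2$. Therefore

$$\|\bar\pi(\psi_j^l)-\pi\|_1\lesssim\delta/\epsilon_l.\tag{15}$$

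*Step 4: One mixed action is nearly optimal for the whole tuple.* Let $w_v(\varphi)$ be the barycentric coordinates in the triangulation of Lemma 6(b). They are Lipschitz on $\Phi$, and $\Delta(\cdot,\varphi)=\sum_vw_v(\varphi)\Delta(\cdot,v)$.

For fixed $j$, the flags $\varphi_j^0,\ldots,\varphi_j^l$ lie in one simplex. So if $w_v(\varphi_j^l)>0$, then $w_v\gtrsim\epsilon_l$ at their average with weights proportional to $\epsilon_0,\ldots,\epsilon_l$. The flag $\psi_j^l$ is within $o(\epsilon_l)$ of that average, so $w_v(\psi_j^l)\gtrsim\epsilon_l$ as well. Since $\Delta\ge0$,

$$\Delta(\pi',\psi_j^l)\gtrsim\epsilon_l\,\Delta(\pi',\varphi_j^l)\quad\text{for every }\pi'.$$

Combine this with (12), (15) and the Lipschitz continuity of $\Delta$ in its first argument. We get $\Delta(\pi,\varphi_j^l)\lesssim\delta/\epsilon_l$. Summing over $j$ gives $\sum_\rho\nu_\rho A_\rho(\boldsymbol\varphi^l)\lesssim\delta/\epsilon_l$, which proves (14).

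*Step 5: Conclusion.* At $l=d$, (14) covers every $\rho$. Since $\sum_\rho\nu_\rho=1$, we get $\epsilon_d\lesssim\delta$. Put $x=(1-4^{-d})/3$.

For depth, the inequality reads $(R/T^2)^x\lesssim R/T$, so $R\gtrsim T^{(1-2x)/(1-x)}=T^{\alpha(4,d)}$. For weak depth, it reads $(R^2/T^3)^x\lesssim R/T$, so $R\ge R^{1-2x}\gtrsim T^{4^{-d}}$. ∎

**Proof of Theorem 14(a).** Suppose a learner has oblivious regret at most $R=cT^{\alpha(q_n,d)}$, where $c\in(0,1)$. Define $\eta_i,\omega_i,f_{i,k}$ by (2) with this $R$. We still have $f_{i,k-1}\le f_{i,k}$ and $f_{i,k-1}^4=\omega_if_{i,k}$, but now $\eta_{d+1}$ is a fixed positive power of $c$. The implicit constants below do not depend on $c$.

In the *base environment*, all hidden bits are zero, and each pair $(\beta_i^+,\beta_i^-)$ is independently $(0,0)$ or $(1,1)$ with equal probability. Let $E_i$ be the expected frequency of probes at level $i$, and $F_{i,k}$ the expected time average of $\xi_{i,k}$. Then $F_{i,0}=E_{i+1}$, where $E_{d+1}=1$. The regret bound gives $E_1\le\eta_1$.

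Fix a gate $(i,k)$, a sign $\theta$ and $\epsilon\le1/2$. Modify the base environment by setting $\lambda_{i,k}=1$ and, in each round with probability $\epsilon$, making $u_i=\theta$. The bits at level $i$ now have means $(1\pm\epsilon)/2$. By the chain rule, the relative entropy from the base history to the modified one is at most $J=TE_i\epsilon^2$.

Squared Hellinger distance is at most relative entropy [13]. So for every statistic $Y\in[0,1]$ of the history, $|\sqrt{\mathbf E_\theta Y}-\sqrt{\mathbf E_0Y}|\le\sqrt J$, and

$$|\mathbf E_\theta Y-\mathbf E_0Y|\le2\sqrt{J\,\mathbf E_0Y}+J.\tag{16}$$

With bars denoting time averages, Lemma 2 gives

$$R\ge T\epsilon\,\mathbf E_\theta\big[\bar\xi_{i,k-1}-6\theta\bar h_{i,k}\big].$$

Apply (16) to $\bar\xi_{i,k-1}$ and to the frequencies of $h_{i,k}=1$ and $h_{i,k}=-1$. Averaging over $\theta$ cancels $\mathbf E_0\bar h_{i,k}$. Using $2\sqrt{JF}\le F/2+2J$, we obtain

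$$F_{i,k-1}\lesssim\frac R{T\epsilon}+\sqrt{JF_{i,k}}+J.\tag{17}$$

Assume $E_i\lesssim\eta_i$ and $F_{i,k}\lesssim f_{i,k}$. Take $\epsilon=R/(Tf_{i,k-1})$, which tends to $0$ as $T$ grows. Then

$$J\lesssim\omega_i/f_{i,k-1}^2=f_{i,k-1}^2/f_{i,k}\le f_{i,k-1},$$

and (17) gives $F_{i,k-1}\lesssim f_{i,k-1}$.

Induct downward in $k$, starting from $F_{i,n}\le1=f_{i,n}$, and upward in $i$. This yields $1=E_{d+1}\lesssim\eta_{d+1}$, which fails for small $c$. ∎

**Proof of Theorem 14(b).** For $G_{d,n}$, take $\gamma=T^{\alpha(2,d)}$ and $\epsilon_i=\gamma^{-(1-2^{-i})}$. For $H_d$, take $\gamma=T^{1/(d+1)}$ and $\epsilon_i=\gamma^{-i}$. In both cases $\epsilon_0=1$ and $T\epsilon_d=\gamma$.

For $\theta=\pm1$, adversary $\theta$ sets $u_i=\theta$ with probability $\epsilon_i$ and $u_i=0$ otherwise, independently across rounds and levels. In $G_{d,n}$, a zero is $(0,0)$ or $(1,1)$ with equal probability. In $H_d$, all levels are sharp. The adversary turns on the first hidden bit of level $i$ exactly when $\mathbf E_{\pi_t}[\xi_{i,0}-6\theta h_{i,1}]>0$, and leaves the other hidden bits off.

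Its mean flag $\varphi^\theta$ is the same in every round, whatever the history. In $G_{d,n}$, Lemma 2 gives $V_*(\varphi^\theta)=-4n\sum_{i=1}^d\epsilon_i$. In $H_d$, the token $-\theta$ has probability zero, so betting $\theta$ everywhere shows $V_*(\varphi^\theta)\le0$.

Let $p_{t,i}$ be the probability under $\pi_t$ of probing level $i$. The expected regret against adversary $\theta$ is at least $\mathbf E_\theta\sum_tg_t^\theta$, where

$$g_t^\theta=p_{t,1}+\sum_{i=1}^d\epsilon_i\big(\mathbf E_{\pi_t}[\xi_{i,0}-6\theta h_{i,1}]\big)_+\ge0.$$

On every history,

$$g_t:=\tfrac12(g_t^++g_t^-)\ge\epsilon_d+\sum_{i=1}^d\epsilon_{i-1}p_{t,i}.$$

Use $\frac12(\varphi^++\varphi^-)$ as the reference flag in Lemma 12. A probe at level $i$ contributes at most $\epsilon_i^2$ to the sum over signals in $G_{d,n}$, and at most $\epsilon_i$ in $H_d$. In each game this equals $\epsilon_{i-1}/\gamma$. Hence round $t$ contributes at most $g_t/\gamma$ to $J$.

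Let $\tau\ge0$ be the last time at which $\sum_{t\le\tau}g_t<\gamma/64$. It is a stopping time, because $g_{t+1}$ is known after round $t$. Also $\tau<T$, because $T\epsilon_d=\gamma$. Lemma 12 bounds the total variation distance up to $\tau$ by $1/4$.

The two events $\{\sum_{t\le\tau+1}g_t^\theta\ge\gamma/64\}$ are determined by the first $\tau$ rounds, and at least one always occurs. One of them therefore has reference probability at least $1/2$, and probability at least $1/4$ under its own adversary. That adversary forces expected regret at least $\gamma/256$. ∎
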